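\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,mathrsfs,amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erfi}{\operatorname{erfi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathscr{H}}

\begin{document}

\title{Mean entropy and limiting spectrum for a subsystem of a random permutation-symmetric state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lubkin and Page found the mean entropy of a subsystem of a random pure state, but their formulae do not apply when the state is symmetric under exchange of particles. We treat $k$ out of $N$ bosons with a fixed number of modes. When $N\to\infty$ and $k/N\to a\in(0,1/2]$, we prove that the rescaled entanglement spectrum converges to a law whose moments are sums over one-face hypermaps, weighted by inverse powers of their spanning-tree sums. Lubkin's series diverges factorially in this limit, and we replace it by a convergent series which gives the mean entropy up to $o(1)$. In the same limit the largest eigenvalue obeys a Gumbel law with an explicit constant. For qubits with $1\ll k\ll N$ the limiting spectrum has a closed form: it is Wegner's density of states for the lowest Landau level. For two equal halves of any size, the mean entropy exceeds Page's value for the same subsystem dimensions.
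\end{abstract}

\section{Introduction}

This paper starts from a problem posed by Lubkin \cite{Lubkin}. A pure state of $\mathbb{C}^{m}\otimes\mathbb{C}^{n}$, with $m\le n$, is drawn from the Haar measure, and one asks for the mean of the entropy $S=-\Tr[\hat\rho\ln\hat\rho]$ of its reduced density operator on $\mathbb{C}^{m}$. Lubkin wrote down the formal expansion
\begin{equation}
\langle S\rangle=\ln m-\sum_{r=2}^{\infty}\frac{1}{r(r-1)}\,\frac{1}{m}\langle\Tr[(1-m\hat\rho)^{r}]\rangle\label{eq:Lubkin}
\end{equation}
and kept the first term of the sum. Page \cite{Page} later proposed the exact value
\begin{equation}
S^{\mathrm{Page}}_{m,n}=\sum_{j=n+1}^{mn}\frac1j-\frac{m-1}{2n}\simeq\ln m-\frac{m}{2n},\label{eq:Page}
\end{equation}
which was soon proved \cite{Foong,Sen}. Dyer \cite{Dyer} evaluated the mean traces in closed form, deduced that (\ref{eq:Lubkin}) diverges for $m>2$, and pointed out that these traces enumerate rooted hypermaps with one face.

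The proofs just cited use the joint density of the eigenvalues \cite{Lloyd}. No such formula is available in general for bosons, or for collective spin systems such as the kicked top. The states of $N$ bosons with $d\ge2$ modes form the space $\HH_N=\mathrm{Sym}^{N}(\mathbb{C}^{d})$, and dividing the particles into groups of $k$ and $l=N-k$ embeds $\HH_N$ in $\HH_k\otimes\HH_l$. We take $1\le k\le l$ and write
\[
\nu=d-1,\qquad m=\binom{k+\nu}{\nu},\qquad n=\binom{l+\nu}{\nu},\qquad M=\binom{N+\nu}{\nu},
\]
so that $m$, $n$ and $M$ are the three dimensions. From now on $\hat\rho$ is the reduction to $\HH_k$ of a Haar-random state of $\HH_N$.

Seshadri, Madhok and Lakshminarayan \cite{SML} identified the qubit case as a new ensemble of random matrices, built from weighted Hankel matrices. They computed its mean purity, and studied its eigenvalue density and von Neumann entropy numerically. To our knowledge neither the limiting spectrum nor the constant term in the entropy has been derived. The limit theorem for unweighted Hankel matrices \cite{BDJ} does not cover this ensemble. General comparisons with free probability \cite{BBvH} require $m/M\to0$, which fails when $k$ is proportional to $N$.

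Our aim is to find both quantities. We fix $d$ and let $N\to\infty$ in one of two regimes:
\begin{itemize}
\item[(P)] the proportional regime, $k/N\to a\in(0,1/2]$, where we put $b=1-a$;
\item[(L)] Lubkin's regime, $k\to\infty$ and $k/N\to0$.
\end{itemize}
In regime (P) the spectrum of $m\hat\rho$ converges to a law of unbounded support, whose moments $\mu_r$ are the finite sums over hypermaps given in (\ref{eq:moments}). The limits of the terms of (\ref{eq:Lubkin}) grow factorially, but nevertheless
\begin{equation}
\ln m-\langle S\rangle\to c_d(a)=1-\gamma+\sum_{j=2}^{\infty}\frac{1}{j(j-1)}\sum_{r=0}^{j}\binom jr\frac{(-1)^{r}\mu_r}{r!},\label{eq:main}
\end{equation}
where $\gamma$ is Euler's constant and the sum over $j$ converges absolutely (Theorem \ref{thm:general}). In the same regime the largest eigenvalue follows an explicit Gumbel law (Theorem \ref{thm:edge}), in place of the Tracy--Widom law which holds without the symmetry \cite{Nechita}.

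Two further results are less expected. For qubits in regime (L), the eigenvalues of $\sqrt{n/m}\,(m\hat\rho-1)$ have the limiting distribution function
\begin{equation}
\frac12+\frac1\pi\arctan(\erfi x),\qquad\erfi x=\frac{2}{\sqrt\pi}\int_0^xe^{t^{2}}dt\label{eq:Wegner}
\end{equation}
(Theorem \ref{thm:small}). This is the law which Wegner \cite{Wegner83} found for an electron in the lowest Landau level with white-noise disorder. Also, when $k=l$ we have $\langle S\rangle>S^{\mathrm{Page}}_{m,m}$ for every $k$ and $d$ (Theorem \ref{thm:halves}). Confining a random state of $\HH_k\otimes\HH_k$ to the subspace $\HH_{2k}$ therefore raises its mean entanglement.

\section{Preliminaries}

The first task is to evaluate the mean traces, for which we use coherent states instead of an eigenvalue density. For a unit vector $z\in\mathbb{C}^{d}$ write $z^{N}=z^{\otimes N}$. Let $dz$ be the invariant probability measure on projective space, and let $\theta(z,z')=\arccos|\langle z|z'\rangle|$ be the distance there. By Schur's lemma, the projector onto $\HH_N$ is
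\begin{equation}
M\int|z^{N}\rangle\langle z^{N}|\,dz.\label{eq:resolution}
\end{equation}

Let $G$ be a standard complex Gaussian vector in $\HH_N$, and let $X$ be its $m\times n$ matrix of coefficients in orthonormal bases of $\HH_k$ and $\HH_l$. The Hilbert--Schmidt norm of $X$ is $\|G\|$, and (\ref{eq:resolution}) gives
\begin{equation}
\E[X\otimes\overline X]=M\int A_z\otimes\overline{A_z}\,dz,\qquad A_z=z^{k}(z^{l})^{T}.\label{eq:covariance}
\end{equation}
We may take $\hat\rho=XX^{\dagger}/\|G\|^{2}$. The variable $\|G\|^{2}$ has the gamma distribution of shape $M$ and is independent of $\hat\rho$. Put
\[
P=\frac mMXX^{\dagger}=\frac{\|G\|^{2}}{M}\,m\hat\rho,\qquad\varepsilon_x=\psi(x+1)-\ln x,
\]
where $\psi$ is the digamma function. Independence then gives
\begin{equation}
\langle S\rangle=\ln m+\varepsilon_M-\frac1m\E\Tr[P\ln P].\label{eq:entropy}
\end{equation}

Let $\xi$ be the cycle $(1\,2\,\ldots\,r)$. A rooted one-face hypermap with $r$ darts may be identified with a permutation $\sigma\in\mathfrak S_r$, its vertices and edges being the cycles of $\sigma$ and $\xi\sigma$. We attach two numbers to it.

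The first, $\tau_\sigma$, is the determinant of the matrix
\[
Q_{ij}=\delta_{ij}-a\,\delta_{\xi\sigma(i),j}-b\,\delta_{\sigma(i),j},\qquad1\le i,j\le r-1.
\]
Suppose that each $i<r$ independently draws an arrow, to $\xi\sigma(i)$ with probability $a$ and to $\sigma(i)$ with probability $b$. By the matrix-tree theorem \cite[Section 5.6]{Stanley}, $\tau_\sigma$ is the probability that the arrows form a tree directed towards $r$. At least one such tree exists, because $\sigma$ and $\xi\sigma$ generate a transitive group. Since $a\le b$, it follows that
\begin{equation}
a^{r-1}\le\tau_\sigma\le1.\label{eq:tau}
\end{equation}

For the second, form the directed graph whose vertices are the cycles of $\sigma$, with one edge for each $i$, running from the cycle containing $i$ to the cycle containing $\xi(i)$. We write $t_\sigma\ge1$ for its number of spanning trees directed towards a given vertex, and $\#\sigma$ for its number of vertices.

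\begin{thm}\label{thm:traces}
For $\sigma\in\mathfrak S_r$ let
\[
T_\sigma=M^{r}\int\prod_{i=1}^{r}\langle z_i|z_{\xi\sigma(i)}\rangle^{k}\langle z_i|z_{\sigma(i)}\rangle^{l}\,dz_1\cdots dz_r.
\]
Then, for every integer $r\ge1$,
\begin{equation}
\langle\Tr[\hat\rho^{r}]\rangle=\frac{\Gamma(M)}{\Gamma(M+r)}\sum_{\sigma}T_\sigma,\qquad
\E\Tr[(P-1)^{r}]=\frac{m^{r}}{M^{r}}\sideset{}{'}\sum_{\sigma}T_\sigma,\label{eq:traces}
\end{equation}
where the prime restricts the sum to permutations without fixed points. Moreover,
\[
T_\sigma\sim M\tau_\sigma^{-\nu}\quad\text{in regime (P)},\qquad
T_\sigma\sim m\,(M/m)^{\#\sigma}\,t_\sigma^{-\nu}\quad\text{in regime (L)}.
\]
\end{thm}

\begin{proof}
Apply Wick's theorem to $\E\Tr[(XX^{\dagger})^{r}]$. By (\ref{eq:covariance}), pairing the $i$th factor $X$ with the $\sigma(i)$th factor $X^{\dagger}$ for every $i$ contributes $T_\sigma$. Dividing by $\E\|G\|^{2r}$ gives the first formula. Subtracting $\E P=1$ from each factor $P$ removes exactly the pairings with a fixed point, which gives the second.

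By unitary invariance we may fix $z_r=(1,0,\ldots,0)$. The integrand does not depend on the phases of the $z_i$, so we can use the coordinates
\begin{equation}
z=\Big(\sqrt{1-|w|^{2}/N},\;w/\sqrt N\Big),\qquad dz=\frac{\nu!}{N^{\nu}}\,\frac{d^{2\nu}w}{\pi^{\nu}},\label{eq:chart}
\end{equation}
where $w\in\mathbb{C}^{\nu}$ and $|w|<\sqrt N$. Note that $N^{\nu}/\nu!\sim M$. For fixed $w_i$ and $w_j$,
\[
\langle z_i|z_j\rangle=1+\frac1N\Big(w_i^{\dagger}w_j-\tfrac12|w_i|^{2}-\tfrac12|w_j|^{2}\Big)+O(N^{-2}).
\]
In regime (P) the integrand therefore tends to $\exp(-\sum_{i,j<r}Q_{ij}w_i^{\dagger}w_j)$.

To dominate it, use $\cos\theta\le e^{-\theta^{2}/2}$ on each factor. The factors link the indices into a connected graph, so the triangle inequality bounds the modulus of the integrand by
\begin{equation}
\exp\Big(-\frac{k}{2r^{2}}\sum_i\theta(z_i,z_r)^{2}\Big).\label{eq:domination}
\end{equation}
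Since $N\theta(z_i,z_r)^{2}\ge|w_i|^{2}$, this is bounded by a fixed Gaussian. In particular $Q$ has positive definite Hermitian part. The limiting integral is $(\det Q)^{-\nu}$, and so $T_\sigma\sim M^{r}M^{1-r}\tau_\sigma^{-\nu}$.

In regime (L) there are two scales. Choose one representative in each cycle of $\sigma$, with $r$ among them. For the representatives use (\ref{eq:chart}) with $k$ in place of $N$. For every other point use (\ref{eq:chart}) centred on its own representative. The measures then supply a factor asymptotic to $m^{1-\#\sigma}M^{\#\sigma-r}$.

The product of the $l$th powers depends only on the second set of coordinates. It tends to one Gaussian for each cycle, and each of these has determinant $1$, since a directed cycle has just one spanning tree directed towards a given vertex. On the scale $k^{-1/2}$ the points of each cycle merge. The product of the $k$th powers thus tends to the Gaussian in the first set of coordinates defined by the Laplacian of the graph of cycles, and its determinant is $t_\sigma$. Finally, (\ref{eq:domination}) is a Gaussian bound in the first set of coordinates, and the same argument applied to the $l$th powers gives one in the second. Their geometric mean dominates the integrand.
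\end{proof}

In regime (P) we have $m/M\to a^{\nu}$. Hence $m^{-1}\langle\Tr[(m\hat\rho)^{r}]\rangle$ and $m^{-1}\E\Tr[P^{r}]$ both tend to
\begin{equation}
\mu_r=\sum_{\sigma\in\mathfrak S_r}\Big(\frac{a^{r-1}}{\tau_\sigma}\Big)^{\nu},\qquad\mu_0=1.\label{eq:moments}
\end{equation}
The following lemma will let us pass from means to individual states.

\begin{lem}\label{lem:concentration}
Put $y=m/n$. In either regime, suppose that the mean eigenvalue distribution of $y^{-1/2}(P-1)$ converges weakly to a probability law. Then the eigenvalue distribution of $y^{-1/2}(m\hat\rho-1)$ converges weakly to the same law, in probability.
\end{lem}

\begin{proof}
Let $h$ be smooth with compact support. The function $s\mapsto h(y^{-1/2}(ms^{2}/M-1))$ has Lipschitz constant $O(\sqrt{n/M})=O(1)$. By the Hoffman--Wielandt inequality, the vector of singular values of $X$ is a $1$-Lipschitz function of $G$. The Gaussian Poincar\'e inequality therefore shows that $m^{-1}\Tr h(y^{-1/2}(P-1))$ has variance $O(1/m)$. Replacing $P$ by $m\hat\rho$ multiplies it by a scalar which is $1+O(M^{-1/2})$ in probability, and $M^{-1/2}=o(\sqrt y)$ because $My\ge m$.
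\end{proof}

\section{Example case: two equal halves}

We consider $k=l$ first, since here the entropy can be located closely without taking any limit. The method is the usual Gaussian integration by parts for a resolvent \cite{PS}. What is special to this case is that the term which is normally discarded as small has a definite sign.

\begin{thm}\label{thm:halves}
For every $d\ge2$ and every $k=l\ge1$,
\begin{equation}
1-\gamma\le\ln m+\varepsilon_M-\langle S\rangle\le\tfrac12.\label{eq:window}
\end{equation}
In particular, $\langle S\rangle>S^{\mathrm{Page}}_{m,m}$.
\end{thm}

\begin{proof}
Use the same basis for both halves, so that $X=X^{T}$. Put $B=\sqrt{m/M}\,X=\sum_pg_pB_p$, where the $g_p$ are independent standard complex Gaussians. For $s>0$ let $R=(BB^{\dagger}+s)^{-1}=(P+s)^{-1}$. The symmetry of $B$ gives $1-B^{\dagger}RB=s(B^{\dagger}B+s)^{-1}=s\overline R$. Using $\E[g_pF]=\E[\partial F/\partial\overline{g_p}]$ and then (\ref{eq:covariance}), we find
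\[
\E\Tr[PR]=\sum_p\E\Tr[B_p(1-B^{\dagger}RB)B_p^{\dagger}R]=sm\,\E\int\langle z^{k}|R|z^{k}\rangle^{2}\,dz.
\]
Write $f(s)=m^{-1}\E\Tr R=\E\int\langle z^{k}|R|z^{k}\rangle\,dz$. The mean square on the right is at least $f^{2}$. It is at most $-f'$, since $\langle z^{k}|R|z^{k}\rangle^{2}\le\langle z^{k}|R^{2}|z^{k}\rangle$. Therefore
\[
f^{2}\le\frac1s-f\le-f'.
\]
The first inequality is a quadratic one for $f$. The second says that $(e^{-s}f)'\le-e^{-s}/s$, which we integrate from $s$ to infinity. The results are
\begin{equation}
\int_0^{\infty}\frac{e^{-x}\,dx}{x+s}\le f(s)\le\frac{\sqrt{1+4/s}-1}{2}=\int_0^{4}\frac{1}{2\pi}\sqrt{\frac{4-x}{x}}\,\frac{dx}{x+s}.\label{eq:sandwich}
\end{equation}

For $x\ge0$ we have
\[
x\ln x-x+1=\int_0^{\infty}s\Big(\frac1{x+s}-\frac1{1+s}+\frac{x-1}{(1+s)^{2}}\Big)ds,
\]
and the integrand is non-negative. If a probability law on $[0,\infty)$ has mean $1$, and $f(s)$ is its mean of $1/(x+s)$, then its mean of $x\ln x$ is consequently
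\begin{equation}
\int_0^{\infty}s\Big(f(s)-\frac1{1+s}\Big)ds.\label{eq:transform}
\end{equation}
This mean is $1-\gamma$ for the exponential law on the left of (\ref{eq:sandwich}), and $1/2$ for the Marchenko--Pastur law on the right. With (\ref{eq:entropy}), this proves (\ref{eq:window}).

For the last claim we use the standard bounds $\frac1{2x}-\frac1{12x^{2}}<\varepsilon_x<\frac1{2x}$. They give
\[
S^{\mathrm{Page}}_{m,m}=\ln m-\frac12+\varepsilon_{m^{2}}+\frac1{2m}-\varepsilon_m<\ln m-\frac12+\frac{7}{12m^{2}}.
\]
As $X$ is symmetric, $3\le M\le m(m+1)/2\le3m^{2}/4$. Hence $\varepsilon_M>17/(36M)\ge17/(27m^{2})>7/(12m^{2})$.
\end{proof}

The interval in (\ref{eq:window}) has length less than $0.078$. The limiting moments are also simplest for equal halves, because $2^{r-1}\tau_\sigma$ is then just a number of trees. Listing the hypermaps gives $\mu_1=1$, $\mu_2=2$ and
\begin{align*}
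\mu_3&=5+3^{-\nu},\\
\mu_4&=14+8\cdot3^{-\nu}+2\cdot5^{-\nu},\\
\mu_5&=42+45\cdot3^{-\nu}+21\cdot5^{-\nu}+5\cdot7^{-\nu}+5\cdot9^{-\nu}+2\cdot11^{-\nu}.
\end{align*}
The Catalan numbers come from the planar hypermaps, which are the only ones to survive in the corresponding limit without the symmetry. Here every genus contributes at leading order.

\section{The general case}

We now allow the two parts to be unequal, beginning with the proportional regime.

\begin{thm}\label{thm:general}
Fix $d\ge2$. In regime (P) the following hold.
\begin{enumerate}
\item[(i)] There is a unique probability measure $\mu$ with the moments (\ref{eq:moments}), and the eigenvalue distribution of $m\hat\rho$ converges weakly to $\mu$ in probability. The support of $\mu$ is unbounded, and $\mu$ has a density on $(0,\infty)$.
\item[(ii)] The mean of $|\ln m-S-c_d(a)|$ tends to zero, where $c_d(a)=\int x\ln x\,d\mu$. This constant is given by the series (\ref{eq:main}), and stopping that series at $j=J$ incurs an error of at most $2/J$.
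\item[(iii)] The term of index $r$ in Lubkin's series (\ref{eq:Lubkin}) tends to a limit of modulus at least $(r-2)!\,a^{\nu(r-1)}/3$.
\item[(iv)] $1-\gamma<c_d(1/2)<1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By (\ref{eq:tau}),
\begin{equation}
r!\,a^{\nu(r-1)}\le\mu_r\le r!.\label{eq:growth}
\end{equation}
The upper bound makes the moment problem determinate. The mean eigenvalue distribution of $P$ thus converges to a measure $\mu$ on $[0,\infty)$, and Lemma \ref{lem:concentration} applies. The lower bound rules out bounded support.

For the density we use an argument of the type introduced in \cite{Wegner81}. Let $h$ be smooth, with $h'$ compactly supported in $(0,\infty)$. Differentiating with respect to the variance of $G$, and then using (\ref{eq:resolution}) and unitary invariance, gives
\[
\E\Tr[Ph'(P)]=\E\big[(\|G\|^{2}-M)\Tr h(P)\big]=M\,\E\big[(|g_0|^{2}-1)\Tr h(P)\big],
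\]
where $g_0=\langle z^{N}|G\rangle$ for any fixed $z$. Removing the component $g_0z^{N}$ from $G$ changes $X$ by a matrix of rank one. By interlacing, this changes $\Tr h(P)$ by at most $\int|h'|$, and the new value is independent of $g_0$. Hence $|\int xh'(x)\,d\mu|\le a^{-\nu}\int|h'|$, so $\mu$ has a density bounded by $a^{-\nu}/x$ on $(0,\infty)$.

(ii) The quantity $\ln m-S$ is the average of $x\ln x$ over the eigenvalues of $m\hat\rho$. For any $\delta>0$, this function is the sum of a bounded continuous function and one of modulus at most $\delta x^{2}$. The convergence therefore follows from (i) and the boundedness of the mean second moment.

Now let $L_j(x)=\sum_r\binom jr(-x)^{r}/r!$ be the Laguerre polynomials. They form an orthonormal basis for the weight $e^{-x}$ on $[0,\infty)$, where they satisfy $|L_j(x)|\le e^{x/2}$ \cite[(7.21.3)]{Szego}. Differentiating
\[
\int_0^{\infty}x^{s}L_j(x)e^{-x}dx=\Gamma(s+1)\frac{(-s)(1-s)\cdots(j-1-s)}{j!}
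\]
at $s=1$ gives the expansion
\begin{equation}
x\ln x=1-\gamma-(2-\gamma)L_1(x)+\sum_{j=2}^{\infty}\frac{L_j(x)}{j(j-1)}.\label{eq:Laguerre}
\end{equation}
The series converges locally uniformly, so the equality holds at every $x\ge0$. By (\ref{eq:growth}), $\int|L_j|\,d\mu\le\int e^{x/2}d\mu\le2$. We may thus integrate term by term, and $\int L_1\,d\mu=0$. This gives (\ref{eq:main}) and the error bound.

(iii) By (\ref{eq:traces}) and (\ref{eq:tau}),
\[
\int(x-1)^{r}d\mu=\sideset{}{'}\sum_\sigma\Big(\frac{a^{r-1}}{\tau_\sigma}\Big)^{\nu}\ge\frac{r!}{3}\,a^{\nu(r-1)},
\]
because at least a third of the permutations of $r\ge2$ objects have no fixed point.

(iv) The measure $\mu$ depends only on $d$ and $a$, so we may take the limit with $k=l$. Then $\int d\mu/(x+s)$ obeys (\ref{eq:sandwich}). By (\ref{eq:transform}), equality in either bound on $c_d(1/2)$ would force equality on that side of (\ref{eq:sandwich}) for all $s$. The law $\mu$ would then be exponential or Marchenko--Pastur, with third moment $6$ or $5$. But $\mu_3=5+3^{-\nu}$.
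\end{proof}

The coefficients $1/j(j-1)$ in (\ref{eq:Laguerre}) are those of Lubkin's series. Apart from an affine term, the only change is that $(1-x)^{j}$ has become $L_j(x)$, whose factors $1/r!$ absorb the growth of the moments.

In Lubkin's own regime only the \emph{pairings} affect the limiting spectrum. These are the permutations all of whose cycles have length two.

\begin{thm}\label{thm:small}
Fix $d\ge2$. In regime (L), the eigenvalue distribution of $\sqrt{n/m}\,(m\hat\rho-1)$ converges weakly in probability to the symmetric law whose moment of order $2p$ is
\begin{equation}
\omega_p=\sum_{\text{pairings }\sigma\in\mathfrak S_{2p}}t_\sigma^{-\nu}.\label{eq:pairings}
\end{equation}
For $d=2$ this law has the distribution function (\ref{eq:Wegner}). For every $d$,
\begin{equation}
\langle S\rangle=\ln m+\varepsilon_M-\frac m{2n}+\Big(\frac{2-2^{-\nu}}{12}+o(1)\Big)\frac{m^{2}}{n^{2}}.\label{eq:small}
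\end{equation}
\end{thm}

\begin{proof}
Here $y=m/n\sim m/M$ tends to zero, and Theorem \ref{thm:traces} gives
\[
Y_r:=\frac1m\E\Tr[(P-1)^{r}]=\sideset{}{'}\sum_\sigma y^{r-\#\sigma}\big(t_\sigma^{-\nu}+o(1)\big).
\]
A permutation without fixed points has $\#\sigma\le r/2$, with equality only for pairings. Thus $y^{-r/2}Y_r$ tends to zero for odd $r$, and to $\omega_p$ for $r=2p$. These moments are bounded by those of a standard Gaussian, so they determine a law, and Lemma \ref{lem:concentration} applies. The sum (\ref{eq:pairings}) for $d=2$ is evaluated in Appendix 1.

For $u\ge-1$ we have
\[
(1+u)\ln(1+u)-u=\int_0^1\frac{(1-v)u^{2}}{1+vu}\,dv=\frac{u^{2}}2-\frac{u^{3}}6+\frac{u^{4}}{12}-u^{5}\int_0^1\frac{(1-v)v^{3}}{1+vu}\,dv,
\]
and the last integral is at most $1/4$. Averaged over the eigenvalues of $P-1$, the last term is $O(Y_6^{5/6})=O(y^{5/2})$.

Since $\int|\langle z|z'\rangle|^{2l}dz=1/n$, we have $Y_2=y$ exactly. The two $3$-cycles give $Y_3\sim2y^{2}$. The three pairings of four objects have $t_\sigma=1,1,2$, so $Y_4\sim(2+2^{-\nu})y^{2}$. Substitution in (\ref{eq:entropy}) gives (\ref{eq:small}).
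\end{proof}

\section{The largest eigenvalue}

Since $\mu$ has no upper edge, the largest eigenvalue $\lambda_{\max}$ of $\hat\rho$ needs separate treatment. We work in regime (P) throughout this section, and show that $\lambda_{\max}$ is produced by a high peak of the Husimi function $|\langle z^{N}|G\rangle|^{2}$. Rare peaks of a random field also govern the top eigenvalue of a random Toeplitz matrix, whose leading order was found by Sen and Vir\'ag \cite{SV}.

A \emph{frame at $z$} is an orthonormal basis $e_0,\ldots,e_\nu$ of $\mathbb{C}^{d}$ with $e_0$ proportional to $z$. It defines occupation-number bases, indexed by the numbers $p=(p_1,\ldots,p_\nu)$ of particles in $e_1,\ldots,e_\nu$. We write $|p|=\sum p_s$ and $p!=\prod p_s!$, and denote the coefficients of $G$ by $g_p$. Then
\[
X_{ij}=c_{ij}\,g_{i+j},\qquad c_{ij}^{2}=\binom ki\binom lj\Big/\binom N{i+j}\longrightarrow\frac{(i+j)!}{i!\,j!}\,a^{|i|}b^{|j|},
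\]
where $\binom Np=N!/((N-|p|)!\,p!)$. The sums
\[
E_h(z)=\sum_{|p|=h}|g_p|^{2}
\]
depend on the frame only through $z$, and $E_0$ is the Husimi function. We call $z$ \emph{critical} if $E_1(z)=0$. Every local maximum of $E_0$ with $E_0>0$ is critical.

Fix $\kappa$ with $\sqrt{1-ab}<\kappa<1$, which implies $\kappa>b\ge a$, and put
\[
\Delta=\sum_{h\ge2}(a^{h}+b^{h})E_h,\qquad\Lambda=\sum_{h\ge2}\kappa^{h}E_h.
\]
Thus $\Delta\le2\Lambda$. We will see that a high critical point produces an eigenvalue of $XX^{\dagger}$ of size about $E_0+\Delta$, with an error controlled by $\Lambda$. We also write $\Delta_A=\sum_{i\ne0}|X_{i0}|^{2}$ and $\Delta_B=\sum_{j\ne0}|X_{0j}|^{2}$. The next two lemmas are deterministic.

\begin{lem}\label{lem:bounds}
(a) There is a constant $C$, depending only on $d$, such that in every frame the coefficients of any $u\in\HH_k$ satisfy
\[
|u_i|\le C(1+|i|)^{\nu}\sup_z|\langle z^{k}|u\rangle|.
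\]
The same holds in $\HH_l$ and $\HH_N$.

(b) For fixed $i$, the number $c_{ij}$ decays exponentially in $|j|$, uniformly for large $N$, and likewise with $i$ and $j$ exchanged.

(c) There is $q<1$ such that, for large $N$, at any critical point of any $G$,
\[
|X_{0j}X_{ij}|,\;|X_{i0}X_{ij}|\le q^{|i+j|}\Lambda\qquad(i,j\ne0).
\]
At such a point $\Delta_A,\Delta_B\le\Lambda$, and $\Delta_A+\Delta_B=\Delta+o(\Lambda)$ uniformly in $G$.
\end{lem}

\begin{proof}
(a) Put $i_0=k-|i|$ and apply Cauchy's estimate on the torus $|z_s|^{2}=i_s/k$. It gives
\[
|u_i|^{2}\,\frac{\varpi(i_0)\cdots\varpi(i_\nu)}{\varpi(k)}\le\sup_z|\langle z^{k}|u\rangle|^{2},\qquad\varpi(h)=\frac{h^{h}e^{-h}}{h!}.
\]
The function $\varpi$ is decreasing, so $\varpi(i_0)\ge\varpi(k)$. By Stirling's formula $\varpi(h)$ is at least a constant times $(1+h)^{-1/2}$.

(b) For $\lambda\ge0$, the sum $\sum_{i+j=p}c_{ij}^{2}\lambda^{|j|}$ is the mean of a product of $|p|$ numbers drawn without replacement from $k$ ones and $l$ copies of $\lambda$. Maclaurin's inequality gives
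\begin{equation}
\sum_{i+j=p}c_{ij}^{2}\lambda^{|j|}\le\Big(\frac{k+\lambda l}{N}\Big)^{|p|},\label{eq:Maclaurin}
\end{equation}
and similarly with the two parts exchanged. Taking $\lambda=1/2$ proves (b).

(c) Taking $\lambda=0$ gives $c_{p0}^{2}\le(k/N)^{|p|}$ and $c_{0p}^{2}\le(l/N)^{|p|}$. Since $c_{p0}^{2}\to a^{|p|}$ and $c_{0p}^{2}\to b^{|p|}$, the claims about $\Delta_A$ and $\Delta_B$ follow. Taking $\lambda=l/N$ in (\ref{eq:Maclaurin}) now gives $c_{0j}^{2}c_{ij}^{2}\le(1-kl/N^{2})^{|i+j|}$. At a critical point $|g_p|^{2}\le\kappa^{-|p|}\Lambda$ for all $p\ne0$, so $|g_jg_{i+j}|\le\kappa^{-|i+j|}\Lambda$. Any $q$ between $\sqrt{1-ab}/\kappa$ and $1$ therefore works. The other product is treated in the same way.
\end{proof}

\begin{lem}\label{lem:peak}
Let $G\in\HH_N$ be a sequence of vectors, and let $\|X\|$ denote the operator norm.

(a) If there are critical points at which $E_0\to\infty$ and $\Lambda$ stays bounded, then $\|X\|^{2}\ge E_0+\Delta-o(1)$ at these points.

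(b) Suppose instead that $\liminf\|X\|\ge1$, and that $\limsup\sup_z\sum_{h\le R}E_h(z)\le1$ for every $R$. Then, along a subsequence, there are critical points at which $\|X\|^{2}=E_0+\Delta+o(\Lambda)$.
\end{lem}

\begin{proof}
(a) Let $W=XX^{\dagger}$ in a frame at the critical point. Then
\[
\|X\|^{2}\ge\frac{(W^{2})_{00}}{W_{00}}=W_{00}+\frac1{W_{00}}\sum_{i\ne0}|W_{i0}|^{2}.
\]
Here $W_{00}=E_0+\Delta_B$. By Lemma \ref{lem:bounds}(c), the vector $(W_{i0})_{i\ne0}$ differs from $(X_{i0}\overline{g_0})_{i\ne0}$ by $O(\Lambda)$ in norm. The last term is thus $\Delta_A+o(1)$.

(b) Let $s=\|X\|$, and let $u\in\HH_k$ and $v\in\HH_l$ be corresponding Schmidt vectors. In any frame,
\begin{equation}
su_i=\sum_jc_{ij}g_{i+j}\overline{v_j},\qquad sv_j=\sum_ic_{ij}g_{i+j}\overline{u_i}.\label{eq:Schmidt}
\end{equation}
Multiply $u$ and $v$ by a common positive factor so that the larger of $\sup_z|\langle z^{k}|u\rangle|$ and $\sup_z|\langle z^{l}|v\rangle|$ is $1$. Take a frame at a point $z_*$ where this value is attained.

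\emph{Step 1: a limiting matrix.} By Lemma \ref{lem:bounds}(a), the coefficients of $G$, $u$ and $v$ are bounded by a fixed polynomial in their index. Lemma \ref{lem:bounds}(b) then dominates the sums in (\ref{eq:Schmidt}). As $\max(|u_0|,|v_0|)=1$, it follows that $s$ is bounded. Along a subsequence we have $g_p\to F_p$, $u_i\to U_i$, $v_j\to V_j$ and $s\to s_\infty\ge1$, and the limits satisfy (\ref{eq:Schmidt}) with $c_{ij}$ replaced by its limit $c_{ij}^{\infty}$. Neither $U$ nor $V$ vanishes, and the hypothesis gives $\sum|F_p|^{2}\le1$.

To see that $U$ is square summable, let $x$ be a finitely supported sequence. By (\ref{eq:resolution}), the projection of $x\otimes v$ onto $\HH_N$ has squared norm
\[
\sum_p\Big|\sum_{i+j=p}c_{ij}x_iv_j\Big|^{2}=M\int|\langle z^{k}|x\rangle|^{2}|\langle z^{l}|v\rangle|^{2}dz\le\frac Mm\|x\|^{2}.
\]
Fatou's lemma and the Cauchy--Schwarz inequality give $s_\infty|\sum\overline{x_i}U_i|\le a^{-\nu/2}\|x\|$. So $U$ is square summable, and similarly $V$ is.

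\emph{Step 2: the limit is a coherent state.} The matrix $(c^{\infty}_{ij}F_{i+j})$ has Hilbert--Schmidt norm $\|F\|\le1$, and it has the singular value $s_\infty\ge1$. It therefore has rank one, and $s_\infty=\|F\|=1$. Define the entire function $F(w)=\sum F_pw^{p}/\sqrt{p!}$, and define $U(w)$ and $V(w)$ likewise. Having rank one means that
\[
F(\sqrt a\,w+\sqrt b\,w')=\text{const}\cdot U(w)V(w').
\]
A zero of $F$ would force $U$ or $V$ to vanish identically, so $F$ has none. The mixed derivatives in $w$ and $w'$ then show that $\ln F$ is affine. As $\|F\|=1$, this gives $|F(w)|^{2}e^{-|w|^{2}}=e^{-|w-w_0|^{2}}$ for some $w_0$.

At the point with coordinate $\overline w$ in (\ref{eq:chart}), the polynomial bounds on the coefficients show that $\langle z^{N}|G\rangle\to F(w)e^{-|w|^{2}/2}$ locally uniformly. There are corresponding limits for $u$ and $v$. Hence $E_0$ has a local maximum within $O(N^{-1/2})$ of $z_*$, with value tending to $1$.

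Move the frame to this critical point and take limits again, along a further subsequence. The new $U$ and $V$ are not both zero, because $z_*$ has bounded coordinates. Now $|F_0|=1$, so all the other $F_p$ vanish, and $\Lambda\to0$. By (\ref{eq:Schmidt}), $U_i=V_i=0$ for $i\ne0$, while $|U_0|=|V_0|>0$.

\emph{Step 3: the correction.} Substitute the second equation of (\ref{eq:Schmidt}), for $j\ne0$, into the first for $i=0$. This gives
\[
(s^{2}-\Delta_B)u_0-\sum_{i,j\ne0}X_{0j}\overline{X_{ij}}\,u_i=sg_0\overline{v_0}.
\]
By Lemma \ref{lem:bounds}(c) and dominated convergence, the double sum is $o(\Lambda)$. Therefore
\[
(s^{2}-\Delta_B+o(\Lambda))|u_0|=s|g_0||v_0|,\qquad(s^{2}-\Delta_A+o(\Lambda))|v_0|=s|g_0||u_0|,
\]
where the second equation follows by symmetry. Multiplying the two, and using $s\to1$ and $\Lambda\to0$, we obtain $s^{2}=E_0+\Delta_A+\Delta_B+o(\Lambda)$.
\end{proof}

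We now return to Gaussian $G$. Put $\ell_N=\ln M+\nu\ln\ln M$. Let $\Delta_\infty$ and $\Lambda_\infty$ be defined in the same way as $\Delta$ and $\Lambda$, with the $E_h$ replaced by independent gamma variables of shape $\binom{h+\nu-1}{h}$. The next lemma is proved in Appendix 2.

\begin{lem}\label{lem:Poisson}
Fix $R$, $x\in\mathbb{R}$, $K>0$ and $\delta>0$.

(a) With probability tending to one, $\sup_z\sum_{h\le R}E_h(z)\le(1+\delta)\ln M$.

(b) The mean number of critical points with $\Lambda>K$ and $E_0+\Delta+ab\Lambda>\ell_N+x$ has an upper limit, as $N\to\infty$, which tends to zero as $K\to\infty$.

(c) The number $Z(x,K)$ of critical points with $\Lambda\le K$ and $E_0+\Delta>\ell_N+x$ converges in law to a Poisson variable of mean $e^{-x}\E[e^{\Delta_\infty};\Lambda_\infty\le K]$.
\end{lem}

\begin{thm}\label{thm:edge}
Fix $d\ge2$. In regime (P), for every real $x$,
\[
\Prob\big(M\lambda_{\max}\le\ln M+\nu\ln\ln M+x\big)\to\exp\big(-C_d(a)e^{-x}\big),
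\]
where
\[
C_d(a)=\prod_{h=2}^{\infty}\big(1-a^{h}-b^{h}\big)^{-\binom{h+\nu-1}{h}}.
\]
\end{thm}

\begin{proof}
Note that $C_d(a)=\E e^{\Delta_\infty}$. We have $M\lambda_{\max}=\|X\|^{2}M/\|G\|^{2}$, and $M/\|G\|^{2}=1+O(M^{-1/2})$ in probability. It is therefore enough to prove the result for $\|X\|^{2}$.

By Lemma \ref{lem:peak}(a), for large $N$ the event $Z(x+\delta,K)\ge1$ implies $\|X\|^{2}>\ell_N+x$. Using Lemma \ref{lem:Poisson}(c), and then letting $\delta\to0$ and $K\to\infty$, we get
\[
\limsup\Prob(\|X\|^{2}\le\ell_N+x)\le\exp(-C_d(a)e^{-x}).
\]

For the other direction, Lemma \ref{lem:Poisson}(a) remains true if $R\to\infty$ and $\delta\to0$ slowly enough. Fix $0<\eta\le ab$. If that event occurs and $\|X\|^{2}>\ell_N+x$, then for large $N$ there is a critical point with $E_0+\Delta+\eta\Lambda>\ell_N+x$. Indeed, a sequence of counterexamples, divided by $\sqrt{\ln M}$, would contradict Lemma \ref{lem:peak}(b). This critical point is counted either in Lemma \ref{lem:Poisson}(b) or in $Z(x-\eta K,K)$. Letting $N\to\infty$, then $\eta\to0$, and finally $K\to\infty$ gives the matching lower limit.
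\end{proof}

For two equal halves of a system of qubits, $C_2(1/2)=\prod_{j\ge1}(1-2^{-j})^{-1}=3.4627\ldots$.

\section{Discussion and Conclusions}

With the number of modes fixed, we have found the mean entropy of a random bosonic state up to $o(1)$, and its limiting spectrum, in both regimes (P) and (L). Every sequence of divisions into two growing parts has a subsequence in one of these regimes. Lubkin's approximation survives when $1\ll k\ll N$, although (\ref{eq:small}) contains a term of order $m^{2}/n^{2}$ which (\ref{eq:Page}) lacks. For equal halves, Page's constant $1/2$ is replaced by a strictly smaller one.

The divergence of Lubkin's series also has a different character here. Without the symmetry, Dyer's terms grow exponentially in $r$ because very rare states have an eigenvalue above $2/m$. If the dimensions are first sent to infinity with $m/n$ small, the limiting spectrum of $m\hat\rho$ lies inside $(0,2)$ and the limiting series converges. For bosons the limiting series diverges for every $a>0$, because hypermaps of all genera remain.

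Two questions are left open. We have no closed form for $\mu$ or $c_d(a)$ in regime (P), and the error bound in Theorem \ref{thm:general} is too weak to certify many digits. (For qubits and $a=1/2$, the partial sums of (\ref{eq:main}) with $J=2,3,4,5$ are $0.4228$, $0.4413$, $0.4543$ and $0.4615$.) Also, Theorem \ref{thm:general}(iv) and (\ref{eq:small}) suggest that $c_d(a)$ is below Page's value $\frac12(a/b)^{\nu}$ for every $a$. Our proof for $a=1/2$ uses $X=X^{T}$, and does not extend to unequal parts.

\section*{Appendix 1: Wegner's summation}

Here we evaluate (\ref{eq:pairings}) for $\nu=1$. The cancellation between spanning trees and Euler circuits is due to Wegner \cite{Wegner83}, and a supersymmetric derivation of his result was given in \cite{BGI}.

Take $p$ labelled vertices, each with two labelled inputs and two labelled outputs. There are $(2p)!$ ways of joining the outputs bijectively to the inputs. Let $C_p$ of these wirings be connected, so that, as formal series,
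\begin{equation}
\sum_{p\ge1}\frac{C_p}{p!}x^{p}=\ln\sum_{p\ge0}\frac{(2p)!}{p!}x^{p}.\label{eq:exponential}
\end{equation}
Every vertex has out-degree two. By the BEST theorem \cite[Section 5.6]{Stanley}, the number of Euler circuits beginning with a given edge therefore equals the number $t$ of spanning trees directed towards a given vertex.

Consider triples made of a connected wiring, a first edge, and an Euler circuit beginning with that edge. If each is given weight $1/t$, their total weight is $2pC_p$. On the other hand, a circuit visits every vertex twice, and so defines a pairing $\sigma$ of $\{1,\ldots,2p\}$ with $t_\sigma=t$. Each pairing arises from $p!\,4^{p}$ triples, one for each labelling of the vertices, inputs and outputs. Hence $\omega_p=2pC_p/(p!\,4^{p})$.

In the upper half-plane define
\[
\mathcal Z(\zeta)=\frac1{\sqrt\pi}\int_{-\infty}^{\infty}\frac{e^{-x^{2}}dx}{\zeta-x}\sim\sum_{p\ge0}\frac{(2p)!}{p!\,4^{p}}\,\zeta^{-2p-1}.
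\]
This function extends to an entire function, equal to $\sqrt\pi e^{-x^{2}}(\erfi x-i)$ on the real axis. Its imaginary part is negative on the closed upper half-plane, so it has no zeros there. The asymptotic expansion holds uniformly on that half-plane, and it may be differentiated because $\mathcal Z'=2-2\zeta\mathcal Z$. By (\ref{eq:exponential}),
\[
-\frac{\mathcal Z'(\zeta)}{\mathcal Z(\zeta)}\sim\frac1\zeta+\sum_{p\ge1}\omega_p\,\zeta^{-2p-1}.
\]
Multiply by $\zeta^{r}$, integrate around a large half-disc and take imaginary parts. This shows that the positive density
\[
\frac1\pi\operatorname{Im}\frac{\mathcal Z'(x)}{\mathcal Z(x)}=\frac1\pi\frac{d}{dx}\arctan(\erfi x)
\]
has total mass one, vanishing odd moments, and even moments $\omega_p$. This proves (\ref{eq:Wegner}).

\section*{Appendix 2: High critical points of the Husimi function}

This appendix proves Lemma \ref{lem:Poisson}. We write $C$ for constants independent of $N$.

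\emph{Part (a).} Let $\Sigma(z)^{2}=\sum_{h\le R}E_h(z)$. Rotating a frame at unit speed in the plane of $e_0$ and $e_1$ changes $g_p$ at a rate at most $\sqrt{N(|p|+1)}$ times the sum of the moduli of two neighbouring coefficients. By Lemma \ref{lem:bounds}(a), $\Sigma$ is therefore Lipschitz with constant $C\sqrt N\sup\Sigma$. On a net of mesh $\eta/\sqrt N$, its maximum is at least $(1-C\eta)\sup\Sigma$. For fixed $\eta$ the net has $O(M)$ points. At each of them $\Sigma^{2}$ is a gamma variable of fixed shape, and so exceeds $(1+\eta)\ln M$ with probability $o(1/M)$. A union bound with $\eta$ small proves (a).

\emph{Part (b).} We use the Kac--Rice formula \cite{AW}, as was done for these critical points in \cite{DSZ}. It says that the mean of a weighted sum over the zeros of a random vector field is an integral over positions. The integrand is the density of the field at zero, times the conditional mean of the product of the weight and the absolute Jacobian. As $G$ is finite-dimensional, this is the coarea formula on the manifold of pairs $(z,G)$ with $E_1(z)=0$. It therefore holds for every non-negative measurable weight. It also holds for tuples of points at which the field values are jointly non-degenerate.

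In a frame at $z$ put $\varphi(w)=\sum_p\binom Np^{1/2}g_p(w/\sqrt N)^{p}$. In affine coordinates the Husimi function is $|\varphi|^{2}(1+|w|^{2}/N)^{-N}$, and the critical points are the zeros of
\[
\nabla\varphi-\frac{\overline w\,\varphi}{1+|w|^{2}/N}.
\]
At $w=0$ this field equals $(g_p)_{|p|=1}$, which has density $\pi^{-\nu}$ at zero. Its derivative there is $w\mapsto Hw-g_0\overline w$, where the Hessian $H$ of $\varphi$ satisfies $\|H\|^{2}\le2E_2$. In these units projective space has volume $\pi^{\nu}N^{\nu}/\nu!$. For a unitarily invariant weight $\Phi(z,G)\ge0$ we thus obtain
\begin{equation}
\E\sum_{z\text{ critical}}\Phi=\frac{N^{\nu}}{\nu!}\,\E[\mathcal J\Phi\mid E_1=0],\qquad\mathcal J=|\det(E_0-HH^{\dagger})|.\label{eq:KacRice}
\end{equation}

Under this conditioning $E_0$ is a standard exponential variable, independent of $\Delta$ and $\Lambda$. The latter are the series $\Delta_\infty$ and $\Lambda_\infty$ cut off at $h=N$. Also $\mathcal J\le C(1+E_0)^{\nu}(1+\Lambda)^{\nu}$ and $M\ell_N^{\nu}e^{-\ell_N}\to1$. Integrating over $E_0$ first, we find that the mean in (b) is at most
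\[
Ce^{-x}\,\E\big[(1+\Lambda_\infty)^{\nu}e^{\Delta_\infty+ab\Lambda_\infty};\Lambda_\infty>K\big]
\]
for large $N$, with $C$ independent of $K$. The coefficients of the $E_h$ in the exponent decay geometrically, and are at most $a^{2}+b^{2}+ab<1$. The expectation is therefore finite, and tends to zero as $K\to\infty$.

\emph{Part (c).} Call $z$ a \emph{peak} if $E_0(z)>E_0(z')$ for every other $z'$ within distance $r_N=N^{-1/2}\ln N$. We first check that, given $E_1(z)=0$ and $E_0(z)=\ell_N+O(1)$, the point $z$ is a peak with probability tending to one.

Write $G=g_0z^{N}+G'$ and $\varrho=\sqrt N\theta(z,z')$. Then
\[
|g_0|-|\langle z'^{N}|G\rangle|\ge\tfrac13|g_0|\min(\varrho^{2},1)-|\langle z'^{N}|G'\rangle|.
\]
For $\varrho\le1$ the last modulus is at most $\varrho^{2}\sum_{|p|\ge2}|g_p|/\sqrt{p!}$, and this sum is bounded in probability. The rest of the ball is covered by $O((\ln N)^{2\nu})$ balls of radius $N^{-1/2}$. On each of them the modulus is at most $\sum_p|g'_p|/\sqrt{p!}$, where the $g'_p$ are the coefficients of $G'$ in a frame at the centre. These are centred Gaussians of variance at most one, so every moment of this sum is bounded. Its maximum over the small balls is thus $O((\ln N)^{1/4})$ in probability. Since $|g_0|\sim\sqrt{\ln M}$, the claim follows.

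By (\ref{eq:KacRice}) and dominated convergence, the mean number of points counted in $Z(x,K)$ which are not peaks tends to zero. We may therefore count only peaks, and any two of these are at least $r_N$ apart. We compute the $j$th factorial moment of their number by the Kac--Rice formula for $j$-tuples $z_1,\ldots,z_j$.

Basis vectors with $|p|\le1$ at points separated by $r_N$ or more have overlaps at most $N\cos^{N-2}r_N=o(1/\ln M)$. The coefficients with $|p|\le1$ at the $j$ points consequently have covariance matrix $1+o(1/\ln M)$. Write $E_0(z_i)=\ell_N+x_i$. At counted points we have $x_i\ge x-2K$ and $\Lambda\le K$, so that
\[
\frac{N^{\nu}}{\nu!}\,\mathcal J\,e^{-(1+o(1/\ln M))E_0(z_i)}\to e^{-x_i}.
\]
The left side is bounded by $Ce^{-x_i/2}$, uniformly over separated tuples. By dominated convergence, it remains to find the conditional probability that all $j$ points are counted, for fixed $x_i$ and fixed distinct $z_i$.

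Under the conditioning, $G$ equals $\sum_ig_0(z_i)z_i^{N}+G'$ up to a vector of exponentially small norm. Here $G'$ is a standard Gaussian vector orthogonal to the basis vectors with $|p|\le1$ at all $j$ points. The value of $\Lambda(z_i)$ for the vector $z_{i'}^{N}$, with $i'\ne i$, is at most $(\cos^{2}\theta+\kappa\sin^{2}\theta)^{N}$, where $\theta=\theta(z_i,z_{i'})$. This is exponentially small, and so is the Husimi function of that vector near $z_i$. The argument above thus shows that each $z_i$ is a peak with probability tending to one.

For fixed $R$, the coefficients of $G'$ with $2\le|p|\le R$ at the $j$ points tend to independent standard Gaussians, again because the overlaps vanish. The terms with $h>R$ contribute a mean to $\Lambda$ which tends to zero as $R\to\infty$, uniformly in $N$. Hence the pairs $(\Delta(z_i),\Lambda(z_i))$ tend in law to independent copies of $(\Delta_\infty,\Lambda_\infty)$, whose components have no atoms. The $j$th factorial moment therefore tends to
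\[
\Big(\int_{-\infty}^{\infty}e^{-x'}\,\Prob(x'+\Delta_\infty>x,\ \Lambda_\infty\le K)\,dx'\Big)^{j}=\Big(e^{-x}\E[e^{\Delta_\infty};\Lambda_\infty\le K]\Big)^{j}.
\]
These are the factorial moments of the stated Poisson law, which completes the proof.

\end{document}
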